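# The critical number of regressors for Gibbs posteriors in multivariate quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under regularity conditions, the Gibbs posterior for a multivariate quantile is asymptotically Gaussian, and the same has been conjectured for multivariate quantile regression. We determine how many regressors such an approximation can tolerate. The response has fixed dimension $d\ge2$, the loss uses the $\ell_r$-norm with $1<r<\infty$, the learning rate is fixed, and the prior is flat or Gaussian. The errors are iid with a smooth density, and the $q=o(n)$ regressors are an intercept and independent sub-Gaussian variables. Let $s$ be the smallest entry of $(4,d,2r-1)$, with the last entry omitted when $r=2$, and suppose that it occurs $k+1$ times. The critical number of regressors is
$$q_n^*=(n^s/\log^{2k}n)^{1/(s+2)}.$$
If $q/q_n^*\to0$, the total variation distance from the posterior to its moment-matched Gaussian tends to zero in probability. If $q/q_n^*\to\infty$, the distance to the nearest Gaussian tends to one, although the posterior still concentrates at the rate $(q/n)^{1/2}$. The critical exponent takes every value in $(1/3,2/3]$, and for $d\geq4$ it is discontinuous at the Euclidean norm.

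*Keywords and phrases:* Bernstein–von Mises phenomenon; critical dimension; geometric quantile; lower bound; non-smooth loss.

## 1 Introduction

When a vector response is skewed or heavy-tailed, its dependence on covariates is often better described by a conditional quantile than by a conditional mean. The geometric quantiles of Chaudhuri (1996) suit this purpose because they minimize the expectation of a convex loss,
$$\Phi(z)=\|z\|_r+u\cdot z,\qquad z\in\mathbb R^d,$$
evaluated at the residual. The same loss can replace a negative log-likelihood in Bayes's formula. The result is a Gibbs posterior, which needs no model for the errors.

Bhattacharya and Martin (2022) studied this posterior without covariates. They obtained a root-$n$ concentration rate and a Bernstein–von Mises theorem in total variation. Their paper closes with two proposals, high-dimensional parameters and multivariate quantile regression, and it conjectures that the theorems extend to the latter. We take the proposals together and ask how quickly the number $q$ of regressors may grow before the Gaussian approximation becomes false. To ensure that a failure is not caused by a poor choice of center or covariance, we allow every Gaussian distribution to compete, including those chosen after seeing the data.

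The answer depends on the singularities of $\Phi$. Every norm has a conical point at the origin, and the $\ell_r$-norm generally has limited smoothness along the coordinate hyperplanes as well. Only a vanishing fraction of the residuals lie near these sets. Even so, when $q$ is large, those residuals can determine the shape of the posterior. For the Euclidean norm, the critical number of regressors turns out to be
$$n^{1/2}\ \ (d=2),\qquad n^{3/5}\ \ (d=3),\qquad n^{2/3}(\log n)^{-1/3}\ \ (d=4),\qquad n^{2/3}\ \ (d\ge5).$$
For $1<r<3/2$ it is $n^{(2r-1)/(2r+1)}$ for every $d\ge2$. So the condition $q^2\ll n$, familiar from smooth models, is insufficient for some multivariate quantiles and unnecessary for others. These statements assume a fixed learning rate, a flat or Gaussian prior, independent sub-Gaussian regressors, and iid errors with a smooth density.

After reviewing earlier work in Section 2, we define the posterior in Section 3.1. Section 3.2 gives the concentration rate, the Gaussian approximation below the critical number, and our main result, the matching lower bound. Section 3.3 explains the exponents and compares the norms. Concluding remarks are in Section 4, and all proofs are in the Appendix.

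## 2 Background

### 2.1 Multivariate regression quantiles

Fix $d\ge2$, $r\in(1,\infty)$, and a vector $u$ in the open unit ball of the norm dual to $\|\cdot\|_r$. Write $\psi=\nabla\Phi$. We observe iid pairs $(x_i,Y_i)\in\mathbb R^q\times\mathbb R^d$ with
$$Y_i=\beta^{\star\top}x_i+e_i,\qquad E\psi(e_i)=0,$$
where $e_i$ is independent of $x_i$. Then $\beta^{\star\top}x$ is the conditional $u$-quantile of the response. When there is an intercept, the condition $E\psi(e_i)=0$ only fixes its value.

The usual estimator of the $q\times d$ matrix $\beta^\star$ minimizes
$$R_n(\beta)=\frac1n\sum_{i=1}^n\Phi(Y_i-\beta^\top x_i).$$
For its theory with $q$ fixed, see Bai et al. (1990) and Chakraborty (2003).

### 2.2 Gaussian approximation of posterior distributions

Bissiri et al. (2016) justify Gibbs posteriors as coherent updates of beliefs. In fixed dimension, Gaussian limits that allow non-smooth criteria are given by Chernozhukov and Hong (2003) and Martin and Syring (2022), and for log-concave posteriors by Brunel (2026).

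In growing dimension, the sharpest results concern smooth criteria. Spokoiny (2022) requires the cube of an effective dimension to be $o(n)$. Kasprzak et al. (2025) and Katsevich (2023a) require only the square of the dimension to be $o(n)$. Katsevich (2023b) shows that this is in general necessary for the Laplace approximation. Her lower bound concerns one particular Gaussian, and all of these results use bounds on higher derivatives near the mode, which are unavailable for $\Phi$.

For non-smooth criteria, Belloni and Chernozhukov (2009) and Tang and Yang (2024) give sufficient growth conditions as part of their analyses of sampling algorithms. None of these works identifies where a multivariate quantile posterior stops being Gaussian, or how that point depends on $d$ and $r$.

## 3 Gibbs posteriors for multivariate regression quantiles

### 3.1 Definition

Given a prior $\Pi$ and a fixed learning rate $\omega>0$, the Gibbs posterior is
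$$\Pi_n(d\beta)\propto e^{-\omega nR_n(\beta)}\,\Pi(d\beta).$$
Under the assumptions below, it is proper with probability tending to one, and it may be defined arbitrarily otherwise. Let $\Gamma_n$ be the Gaussian distribution with the same mean and covariance as $\Pi_n$. These are the summaries from which Bhattacharya and Martin (2022) build their credible ellipsoids.

The distance from the posterior to the whole Gaussian family is
$$D_n=\inf_\gamma \mathrm{TV}(\Pi_n,\gamma),\qquad \mathrm{TV}(\mu,\gamma)=\sup_B|\mu(B)-\gamma(B)|,$$
where $\gamma$ ranges over all Gaussian distributions on $\mathbb R^{q\times d}$. Any Bernstein–von Mises theorem in total variation implies that $D_n\to0$. Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.

### 3.2 Asymptotic properties

We let $q$ depend on $n$ and impose three conditions.

**Assumption 1.** The errors have a fixed, continuously differentiable density $f$ with $f(0)>0$. For some $\alpha>d$, we have $f(z)+|\nabla f(z)|\le C(1+|z|)^{-\alpha}$.

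**Assumption 2.** The number of regressors satisfies $q=o(n)$. The first coordinate of $x_i$ equals 1. The others are independent, with mean 0, variance 1, and uniformly bounded sub-Gaussian norms.

**Assumption 3.** Either the prior is flat, or the entries of $\beta$ are iid $\mathsf N(0,\sigma^2)$ under $\Pi$, with $\sigma$ fixed and $|\beta^\star|^2=O(q)$.

Assumption 1 covers suitably centered multivariate normal and Student errors, including Cauchy errors. It implies that $V=E\nabla^2\Phi(e_1)$ is finite and positive definite. Our first result is that concentration needs no further restriction on $q$.

**Theorem 1.** *Under Assumptions 1–3, for every $a_n\to\infty$,*
$$E\,\Pi_n\{\beta:|\beta-\beta^\star|>a_n(q/n)^{1/2}\}\to0.$$

*Proof.* See Appendix A.2.

The shape of the posterior is more sensitive. Consider the list
$$(4,\ d,\ 2r-1)\quad\text{if }r\ne2,\qquad\qquad(4,\ d)\quad\text{if }r=2.$$
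Let $s$ be its smallest entry, and let $k+1$ be the number of times that entry occurs. Define
$$\varepsilon_n^2=q\Bigl(\frac qn\Bigr)^{s/2}\log^k\frac nq,\qquad q_n^*=\Bigl(\frac{n^s}{\log^{2k}n}\Bigr)^{1/(s+2)}.$$
Along any subsequence, $\varepsilon_n$ tends to $0$, or to $\infty$, exactly when $q/q_n^*$ does.

**Theorem 2.** *Suppose that Assumptions 1–3 hold.*

*(a) The Kullback–Leibler divergence satisfies $\mathrm{KL}(\Pi_n\,\|\,\Gamma_n)=O_P(\varepsilon_n^2)+o_P(1)$. In particular, $\mathrm{TV}(\Pi_n,\Gamma_n)\to0$ in probability if $q=o(q_n^*)$.*

*(b) Let $\Gamma_n^0$ be the Gaussian distribution with mean $\beta^\star+n^{-1}\sum_ix_i\psi(e_i)^\top V^{-1}$ and independent rows, each with covariance $(n\omega V)^{-1}$. If $q=O(n^a)$ for some $a<\min\{1/2,\,s/(s+2)\}$, then $\mathrm{TV}(\Pi_n,\Gamma_n^0)\to0$ in probability.*

*Proof.* See Appendix A.3.

The next theorem shows that no other Gaussian extends the range in part (a).

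**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\liminf q/q_n^*>0$, then for every $\eta>0$ there is $c>0$ such that $\liminf P(D_n\ge c)\ge1-\eta$.*

*(b) If $q/q_n^*\to\infty$, then $D_n\to1$ in probability.*

*Consequently, $D_n\to0$ in probability if and only if $q=o(q_n^*)$.*

*Proof.* See Appendix A.4.

Several remarks help to interpret these results.

- The lower bound holds for every error distribution and design allowed by the assumptions. In particular, it holds when both are Gaussian.
- When $q\asymp q_n^*$, the divergence in Theorem 2(a) is bounded in probability. By the Bretagnolle–Huber inequality and Theorem 3(a), $D_n$ then stays away from both 0 and 1 in probability.
- Theorem 2(b) is the conjectured regression form of the Bernstein–von Mises theorem, under our assumptions. By Theorem 3, its exponent is optimal when $d=2$ or $r\le3/2$. In all other cases, part (a) shows that the posterior remains Gaussian beyond $q=n^{1/2}$.
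- With a flat prior, Theorems 2 and 3 are unaffected by invertible linear transformations of the regressors. They therefore cover correlated Gaussian designs.

### 3.3 Choice of the norm

The following heuristic explains the three entries in the list. Under the posterior, each fitted value fluctuates on the scale $\delta=(q/n)^{1/2}$. Quadratic terms in the loss can be absorbed into a Gaussian. What matters is the sum of the squared departures of the $n$ losses from quadratics on that scale.

- A typical observation has a cubic Taylor term of size $\delta^3$. These contribute $n\delta^6$.
- About $n\delta^d$ residuals lie within $\delta$ of the origin, where the departure has size $\delta$. These contribute $n\delta^{d+2}$.
- About $n\delta$ residuals lie within $\delta$ of a coordinate hyperplane. If $r<3$ and $r\ne2$, the departure there has size $\delta^r$. These contribute $n\delta^{2r+1}$.

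The first effect is present for smooth losses too. The other two come from the singularities of the norm. The largest contribution is $n\delta^{s+2}$, and ties produce logarithms. Table 1 gives examples.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $r=5/4$ | $n^{3/7}$ | $n^{3/7}$ | $n^{3/7}$ | $n^{3/7}$ |
| $r=3/2$ | $(n/\log n)^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ | $n^{1/2}$ |
| $r=9/4$ | $n^{1/2}$ | $n^{3/5}$ | $n^{7/11}$ | $n^{7/11}$ |
| $r=5/2$ | $n^{1/2}$ | $n^{3/5}$ | $(n/\log n)^{2/3}$ | $(n^2/\log n)^{1/3}$ |
| $r=2$ or $r>5/2$ | $n^{1/2}$ | $n^{3/5}$ | $(n^2/\log n)^{1/3}$ | $n^{2/3}$ |

*Table 1: The critical number of regressors $q_n^*$.*

The values $r=2$ and $r=3$, used in the simulations of Bhattacharya and Martin (2022), both give the largest possible threshold. The Euclidean norm is an isolated optimum when $d\ge4$: the exponent tends to $3/5$ as $r\to2$, but equals $2/3$ at $r=2$.

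## 4 Concluding remarks

Under Assumptions 1–3, the two properties established by Bhattacharya and Martin (2022) extend to regression over different ranges. Concentration holds for all $q=o(n)$, while Gaussian approximation in total variation holds exactly for $q=o(q_n^*)$. The obstruction is skewness of the posterior, so no adjustment of the Gaussian's center or covariance removes it, and neither does another fixed learning rate.

Several questions are not settled here.

- Our results concern the joint posterior of all coefficients. Low-dimensional marginals may remain Gaussian for larger $q$, and we make no claim about frequentist coverage or data-driven learning rates.
- The cases $d=1$ and $r\in\{1,\infty\}$ are excluded. The loss is then piecewise linear, and the curvature argument in Lemma 2 does not apply.

## A Proofs

The proofs use the leave-one-out, or cavity, method (Talagrand, 2011; El Karoui et al., 2013). Bounding a posterior approximation through the logarithmic Sobolev inequality follows Dehaene (2019) and Kasprzak et al. (2025). Iteration of the Poincaré inequality is as in Bobkov et al. (2019).

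### A.1 Preliminary results

Throughout, $n$ is large. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities in the model and assumptions, unless stated otherwise. Put
$$p=\max(q,\log n),\qquad\delta=(p/n)^{1/2},\qquad J(h)=h^{s-4}\log^k(1/h),\qquad J=J(\delta).$$
If $q\ge\log n$, then $n\delta^6J\asymp\varepsilon_n^2$. Otherwise $n\delta^6J=o(1)$.

We start with the loss. Let $\tilde r=\min(r,2)$. Let $\bar r=\min(r,3)$ if $r\ne2$, and $\bar r=3$ if $r=2$. The list $(4,d,2\bar r-1)$ gives the same $s$ and $k$ as before. Write $\underline z=\min_j|z_j|$ and
$$w_h(z)=(h+|z|)^{1-\bar r}(h+\underline z)^{\bar r-3},\qquad h\ge0.$$

Off the coordinate hyperplanes, $\Phi$ is smooth, and $\nabla^2\Phi(z)$ is positive semidefinite with kernel $\mathbb Rz$. Differentiating $(\sum_j|z_j|^r)^{1/r}$ gives, for $|z|=1$,
$$|\nabla^2\Phi(z)|\lesssim\underline z^{\tilde r-2},\qquad|\nabla^3\Phi(z)|\lesssim\underline z^{\bar r-3},\qquad|\nabla^4\Phi(z)|\lesssim\underline z^{\bar r-4}.\tag{1}$$
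These bounds extend by homogeneity. The function $\psi$ is bounded, and on the annulus $1/2\le|z|\le2$,
$$\psi\text{ is }(r-1)\text{-Hölder if }r<2,\qquad\nabla\psi\text{ is }(\bar r-2)\text{-Hölder if }r\ge2.\tag{2}$$

Fix a smooth, even probability density supported in the unit ball. Let $\Phi_\delta$ be the convolution of $\Phi$ with this density rescaled to radius $\delta$. Let $\bar f(z)=(1+|z|)^{-\alpha}$.

**Lemma 1.**

*(a) $|\psi-\nabla\Phi_\delta|\lesssim\delta^2w_\delta$ and $|\nabla^3\Phi_\delta|\lesssim w_\delta$.*

*(b) Uniformly in $y$, $\int w_\delta(z)^2\bar f(z+y)\,dz\lesssim J$ and $\int w_\delta(z)\bar f(z+y)\,dz=o(1/\delta)$.*

*(c) For $0<t<\min(s,2)$, $E|\psi(e-y)-\psi(e)|^2\le C_t|y|^t$. Also, $|E\psi(e-y)+Vy|\lesssim|y|^2$.*

*Proof.* (a) It suffices to show that, on the ball of radius $\delta$ about $z$, the function $\psi$ is within $C\delta^2w_\delta(z)$ of an affine function. If $|z|\le2\delta$, use the boundedness of $\psi$. If $\underline z\ge2\delta$, use (1) and Taylor's theorem. Otherwise, (2) gives an error of order $(\delta/|z|)^{\bar r-1}\asymp\delta^2w_\delta(z)$.

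(b) Divide the unit ball into dyadic cells on which $\delta+\underline z\asymp t$ and $\delta+|z|\asymp R$, where $\delta\le t\le R\le1$. A cell has volume $O(R^{d-1}t)$. Its contribution to the first integral is therefore at most of order
$$R^{d+1-2\bar r}\,t^{2\bar r-5}.\tag{3}$$
The logarithm of (3) is linear in $(\log t,\log R)$, which ranges over a triangle. At the corners $(t,R)=(1,1),(\delta,\delta),(\delta,1)$, the values of (3) are $1$, $\delta^{d-4}$ and $\delta^{2\bar r-5}$. The sum is comparable to the largest corner value, multiplied by $\log(1/\delta)$ for each additional corner that attains it. This is $J$.

For the second integral, the corner values are $1$, $\delta^{d-2}$ and $\delta^{\bar r-2}$. The sum is $o(1/\delta)$ because $\bar r>1$.

Outside the unit ball, $w_\delta(z)\le\sum_j(\delta+\min(|z_j|,1))^{\bar r-3}$. Since $\bar f$ is integrable and has bounded one-dimensional marginals, this region contributes at most a multiple of the terms with $R=1$.

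(c) We may assume that $h=|y|\le1/2$ for the first claim. The three cases used in (a) give
$$|\psi(z-y)-\psi(z)|\lesssim h(h+|z|)^{1-\tilde r}(h+\underline z)^{\tilde r-2}.$$
Square this and sum as in (b). The corner values are $h^2$, $h^d$ and $h^{2\tilde r-1}$, which proves the claim.

For the second claim, (1) gives $\sup_y\int|\nabla^2\Phi(z)|\bar f(z+y)\,dz<\infty$. Hence the derivative of $y\mapsto E\psi(e-y)$, which is $-\int\nabla^2\Phi(z)f(z+y)\,dz$, is Lipschitz. It equals $-V$ at zero. ∎

Next we record the properties of the design that we need. We have $Exx^\top=I_q$, and all moments of linear forms in $x$ are controlled by the second. Also, for every $q\times q\times q$ tensor $\phi$,
$$E(\phi\cdot x^{\otimes3})^2\lesssim q|\phi|^2.\tag{4}$$
To see this, note that the monomials $x_jx_lx_m$ with $j<l<m$ are orthonormal, so the terms with distinct indices contribute $O(|\phi|^2)$. The remaining terms can be written as $\sum_jx_j^2(v_j\cdot x)$ with $\sum_j|v_j|^2\lesssim|\phi|^2$. Cauchy–Schwarz bounds their second moment by $Cq|\phi|^2$.

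Now put $b=\beta-\beta^\star$. For a set $I$ of at most two indices, define
$$U_I(b)=\omega\sum_{i\notin I}\Phi(e_i-b^\top x_i)+\frac{|b+\beta^\star|^2}{2\sigma^2},$$
with $\sigma=\infty$ for the flat prior. Let $\pi_I\propto e^{-U_I}$, with expectation $\langle\cdot\rangle_I$ and mean $m_I$. We omit $I$ when it is empty, so $\pi$ is a translate of $\Pi_n$.

Let $G_I$ be the event that $\pi_I$ is proper, $|m_I|\le K\delta$, and the Poincaré inequality
$$\mathrm{Var}_{\pi_I}F\le(K/n)\langle|\nabla F|^2\rangle_I\tag{5}$$
holds for all locally Lipschitz $F$. This event does not involve the observations in $I$. Let $G$ be the intersection of all the $G_I$ with $\{\max_i|x_i|^2\le Kp\}$.

**Lemma 2.** *For a sufficiently large constant $K$, $P(G^c)=O(n^{-20})$.*

*Proof.* For $q\times d$ matrices with $|b|\le1$ and $|\phi|=1$, put $z=e-b^\top x$ and $v=\phi^\top x$. Let $A_{b,\phi}$ be the set of $(x,e)$ such that
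$$|z|^2\le R,\qquad\min_jz_j^2\ge\eta,\qquad|v|^2|z|^2-(v\cdot z)^2\ge\eta.$$
The Paley–Zygmund inequality gives $P(|v|^2\ge1/2)\ge3c_0$ for some $c_0>0$. Choose $R$ so that $P(|z|^2>R)\le c_0$. When $|v|^2\ge1/2$, the other conditions can fail only if $z$ is within $(2\eta)^{1/2}$ of a coordinate hyperplane or of the line $\mathbb Rv$. Since $f$ is bounded and $d\ge2$, a small $\eta$ ensures that $P(A_{b,\phi})\ge c_0$ for all $b$ and $\phi$. On $A_{b,\phi}$, compactness gives $v^\top\nabla^2\Phi(z)v\ge c$.

These sets are defined by a bounded number of polynomial inequalities of bounded degree in $2qd$ parameters. They therefore have VC dimension $O(q)$ (Goldberg and Jerrum, 1995). The expected uniform deviation of their empirical frequencies is $O((q/n)^{1/2})$. By the bounded differences inequality, with probability $1-O(e^{-cn})$, each set contains at least $c_0n/2+2$ observations. All terms of $U_I$ are convex, so on this event every $U_I$ is $an$-strongly convex on the unit ball, for a constant $a>0$.

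For a unit matrix $\phi$, the variables $\psi(e_i)\cdot\phi^\top x_i$ are centered and sub-Gaussian. A net argument shows that, with probability $1-O(n^{-20})$,
$$\max_i|x_i|^2\lesssim p,\qquad\max_I|\nabla U_I(0)|\lesssim n\delta.$$
On both events, the minimizer $\hat b_I$ of $U_I$ satisfies $|\hat b_I|\le2|\nabla U_I(0)|/(an)\lesssim\delta$. With $t=|b-\hat b_I|$, convexity gives
$$\tfrac12an\min(t^2,t/2)\le U_I(b)-U_I(\hat b_I)\le\nabla U_I(b)\cdot(b-\hat b_I).$$
Thus $\pi_I$ is proper. Integration by parts shows that the right side has $\pi_I$-mean $qd$. Hence
$$\langle|b|\rangle_I\lesssim n^{-1}|\nabla U_I(0)|+(q/n)^{1/2}\lesssim\delta.\tag{6}$$

In particular, $\pi_I$ gives the unit ball mass at least $1/2$. Its normalized restriction to the ball has Poincaré constant at most $1/(an)$, by strong log-concavity. Two log-concave probability measures at total variation distance at most $1/2$ have Poincaré constants that agree up to a universal factor (Milman, 2009, Theorems 1.5 and 5.5). This proves (5). ∎

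A Poincaré inequality with constant $v$ implies that $E\exp\{|F-EF|/v^{1/2}\}\le C$ for every 1-Lipschitz $F$ (Bobkov and Ledoux, 1997). So, on $G_I$, the function
$$\rho(b)=1+|b|/\delta$$
has bounded $\pi_I$-moments of every fixed order. The same fact controls the effect of deleting an observation.

**Lemma 3.** *Let $i\in I$, and suppose that $G_I$ holds and $|x_i|^2\le Kp$. Then*
$$\bigl\langle\exp\{c_1|(b-m_I)^\top x_i|/\delta\}\bigr\rangle_I\le C_1.$$
*The density $L=d\pi_{I\setminus\{i\}}/d\pi_I$ satisfies $\Lambda^{-1}\le L\le\Lambda$, where $\Lambda$ does not depend on $e_i$ and $\langle(\Lambda-1)^j\rangle_I\le C_j\delta^j$ for each fixed $j\geq1$. Moreover, $|(m_{I\setminus\{i\}}-m_I)^\top x|\lesssim\delta^2$ whenever $|x|^2\le Kp$.*

*Proof.* Each coordinate of $y=(b-m_I)^\top x_i$ is centered and $(Kp)^{1/2}$-Lipschitz, which gives the first claim. Since $\Phi$ is Lipschitz, we may take $\Lambda=e^{C|y|}\langle e^{C|y|}\rangle_I$. The moment bounds follow because $\delta\to0$. Finally,
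$$(m_{I\setminus\{i\}}-m_I)^\top x=\langle(L-1)(b-m_I)^\top x\rangle_I,$$
and both factors have $L^2(\pi_I)$-norm $O(\delta)$. ∎

The next lemma bounds sums evaluated at a posterior draw. Write $E_e$ for expectation over $e$, and $\|\cdot\|_x$ for the $L^2$-norm over $x$.

**Lemma 4.** *Let $\xi(b,x,e)$ take values in a Euclidean space, with $|\xi|\lesssim n|x|^3$. Suppose that, for all $b$ and all unit vectors $\phi$,*
$$\bigl\|E_e|\xi|^2\bigr\|_x\le A\rho(b)^2,\qquad\bigl\|E_e|\phi\cdot\xi|\bigr\|_x\le B\rho(b).$$
*Then $M=\sum_i\xi(b,x_i,e_i)$ satisfies*
$$E1_G\langle|M|^2\rangle\lesssim nA+n^2B^2+1.$$
*If $E\xi(b,x,e)=0$ for every $b$, then $B$ may be replaced by $\delta B$ in the conclusion.*

*Proof.* Write $M=\xi_1+M'$ and $X=E1_G\langle|M|^2\rangle$, which is finite. By symmetry,
$$X=nE1_G\langle|\xi_1|^2\rangle+nE1_G\langle\xi_1\cdot M'\rangle.$$
The event $H=G_1\cap\{\max_{i\ge2}|x_i|^2\le Kp\}$ contains $G$ and does not involve the first observation. Apply Lemma 3 with $I=\{1\}$, and set
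$$\Theta(b)=\bigl\|(\Lambda-1)1\{|x_1|^2\le Kp\}\bigr\|_{x_1}.$$
On $H$, we have $\langle\Theta^8\rangle_1\lesssim\delta^8$. Integrating over $e_1$ and then $x_1$ gives
$$E1_G\langle|\xi_1|^2\rangle\le A\,E1_H\langle(1+\Theta)\rho^2\rangle_1\lesssim A.$$

For the cross term, write
$$\langle\xi_1\cdot M'\rangle=\langle\xi_1\cdot M'\rangle_1+\langle(L-1)\,\xi_1\cdot M'\rangle_1.\tag{7}$$
The same integration bounds the absolute expectations of these terms on $G$ by $B\,E1_H\langle\rho|M'|\rangle_1$ and $B\,E1_H\langle\rho\Theta|M'|\rangle_1$, respectively.

Let $F$ be either $\rho$ or $\rho\Theta/\delta$, so that $\langle F^4\rangle_1\lesssim1$ on $H$. On $G$,
$$\langle F|M'|\rangle_1\le\langle L|M'|^2\rangle_1^{1/2}\langle\Lambda F^2\rangle_1^{1/2}\lesssim\langle|M'|^2\rangle^{1/2}.$$
On $H\setminus G$, use $|M'|\lesssim n^4$ and Lemma 2. Together these give $E1_H\langle F|M'|\rangle_1\lesssim(X+A+1)^{1/2}$. Therefore
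$$X\lesssim nA+nB(X+A+1)^{1/2},$$
which proves the first claim.

If $\xi$ is centered, the first term in (7) has expectation zero on $H$. Its expectation on $G$ is then at most $Cn^5E(|x_1|^31_{G^c})=o(1/n)$ in absolute value. Only the second term remains, and it carries the factor $\delta$. ∎

We will use the following special case three times. Let $a(y,e)\in\mathbb R^d$ be uniformly bounded, with $E|a(y,e)|^2\le v(1+|y|/\delta)^2$. Put $\bar a(b)=E\{x\,a(b^\top x,e)^\top\}$. The centered form of Lemma 4, with $A=Cqv$ and $B=Cv^{1/2}$, gives
$$E1_G\Bigl\langle\Bigl|\sum_ix_i\,a(b^\top x_i,e_i)^\top-n\bar a(b)\Bigr|^2\Bigr\rangle\lesssim npv+1.\tag{8}$$
Since $Exx^\top=I_q$, the Lipschitz constant of $\bar a$ is at most that of $y\mapsto Ea(y,e)$.

For $a(y,e)=\psi(e-y)$, we have $v=O(1)$ and $|\bar a(b)|\lesssim|b|$. Hence
$$\langle|\nabla U|^2\rangle=O_P(np).\tag{9}$$

### A.2 Proof of Theorem 1

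Independence and $E\psi(e)=0$ give $E|\nabla U(0)|^2\lesssim nq$. The first inequality in (6) then shows that $\langle|b|\rangle=O_P((q/n)^{1/2})$. Markov's inequality and bounded convergence finish the proof. ∎

### A.3 Proof of Theorem 2

(a) Regard $b$ as a vector, and let $S$ be its covariance under $\pi$. On $G$, (5) gives $\|S\|_{\rm op}\le K/n$. By the Gaussian logarithmic Sobolev inequality,
$$\mathrm{KL}(\Pi_n\,\|\,\Gamma_n)\le\frac K{2n}\langle|\nabla U-S^{-1}(b-m)|^2\rangle.$$
Integration by parts gives $\langle\nabla U\rangle=0$ and $\langle\nabla U(b-m)^\top\rangle=I$. Thus $S^{-1}(b-m)$ is the best affine approximation to $\nabla U$ in $L^2(\pi)$, and the bound remains valid with any other affine function in its place.

Define $U^\delta$ by replacing $\Phi$ with $\Phi_\delta$ in $U$. Apply (5) to each coordinate of $\nabla U^\delta-\langle\nabla^2U^\delta\rangle b$, and then to each entry of $\nabla^2U^\delta$. This gives
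$$\mathrm{KL}(\Pi_n\,\|\,\Gamma_n)\lesssim n^{-1}\mathrm{Var}_\pi(\nabla U-\nabla U^\delta)+n^{-3}\langle|\nabla^3U^\delta|^2\rangle,\tag{10}$$
where the variance is summed over coordinates.

For the first term, take $a(y,e)=(\psi-\nabla\Phi_\delta)(e-y)$. By Lemma 1, (8) applies with $v=C\delta^4J$. The Lipschitz constant of $\bar a$ is at most
$$C\delta^2\sup_y\int w_\delta(z)|\nabla f(z+y)|\,dz\lesssim\delta^2J^{1/2}.$$
Since $\langle|b-m|^2\rangle\lesssim\delta^2$, we get $\mathrm{Var}_\pi(\bar a)\lesssim\delta^6J$. The first term in (10) therefore has expectation $O(n\delta^6J+n^{-1})$ on $G$.

For the second term, apply Lemma 4 to $\xi=\nabla^3\Phi_\delta(e-b^\top x)\otimes x^{\otimes3}$. By Lemma 1 and (4), we may take $A=Cq^3J$ and $B^2=o(q/\delta^2)=o(n)$. This term has expectation $O(n\delta^6J)+o(1)$ on $G$. Lemma 2 and Pinsker's inequality complete the proof of (a).

(b) Let $\Delta=n^{-1}\sum_ix_i\psi(e_i)^\top V^{-1}$ and $a(y,e)=\psi(e)-\psi(e-y)$. Then
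$$\nabla U(b)-n\omega(b-\Delta)V=\omega\Bigl\{\sum_ix_i\,a(b^\top x_i,e_i)^\top-n\bar a(b)\Bigr\}+n\omega\{\bar a(b)-bV\}+\frac{b+\beta^\star}{\sigma^2}.$$
Fix $0<t<\min(s,2)$. By Lemma 1(c), (8) applies with $v=C_t\delta^t$, and $|\bar a(b)-bV|\lesssim|b|^2$. The logarithmic Sobolev inequality for $\Gamma_n^0$ gives
$$E1_G\,\mathrm{KL}(\Pi_n\,\|\,\Gamma_n^0)\le C_t(p\delta^t+n\delta^4+p/n)=O(p\delta^t).$$
Under the stated growth condition, this tends to zero when $t$ is close enough to $\min(s,2)$. ∎

### A.4 Proof of Theorem 3

We first show that a large third moment tensor excludes every Gaussian. We then show that individual observations make their own fitted values skewed, and add up these contributions. The first step uses the representation of cumulants by roots of unity due to Good (1975).

**Lemma 5.** *Let a probability measure $\mu$ have Poincaré constant at most $v$ and third central moment tensor $\kappa\neq0$. Put $t=|\kappa|/v^{3/2}$. For every Gaussian $\gamma$,*
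$$\mathrm{TV}(\mu,\gamma)\ge\frac{t^2}{6(t^2+108)},\qquad\{1-\mathrm{TV}(\mu,\gamma)\}^3\le\frac{108}t+\frac1{2\sqrt t}.$$

*Proof.* Rescale so that $v=1$. Let $\tau=\kappa/|\kappa|$, and let $\zeta$ be a primitive cube root of unity. For three independent draws, define
$$W=b^{(1)}+\zeta b^{(2)}+\zeta^2b^{(3)},\qquad Z=\tau[W,W,W].$$
Under either $\mu$ or $\gamma$, we have $EW=0$ and $E(W\otimes W)=0$. Under $\gamma$, the vector $W$ is therefore a circularly symmetric complex Gaussian, so the law of $Z$ is invariant under rotations of $\mathbb C$.

Under $\mu$, we have $EZ=3t$. The Poincaré inequality tensorizes and gives $E|F(W)-EF(W)|^2\le3E|\nabla F(W)|^2$ for complex polynomials $F$. Both $\tau[W,W,\cdot]$ and $\tau[W,\cdot,\cdot]$ are centered, so
$$E|Z-3t|^2\le27E|\tau[W,W,\cdot]|^2\le324E|\tau[W,\cdot,\cdot]|^2\le972.$$

Let $Q_\pm$ be the laws of $\pm\operatorname{Re}Z$ under $\mu^{\otimes3}$. The corresponding laws under $\gamma^{\otimes3}$ coincide, so $\mathrm{TV}(Q_+,Q_-)\le6\,\mathrm{TV}(\mu,\gamma)$. Cauchy–Schwarz, applied to the difference of the means, gives
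$$36t^2\le4(9t^2+972)\,\mathrm{TV}(Q_+,Q_-).$$
This proves the first inequality.

For the second, we may assume that $t>1$. The event $|Z-3t|\le3\sqrt t$ has probability at least $1-108/t$ under $\mu^{\otimes3}$. By rotation invariance, it has probability at most $1/(2\sqrt t)$ under $\gamma^{\otimes3}$. Both measures dominate $(\mu\wedge\gamma)^{\otimes3}$, whose mass is $\{1-\mathrm{TV}(\mu,\gamma)\}^3$. ∎

For the rest of the proof, assume that $\liminf q/q_n^*>0$. Since $s>1$, we have $q\ge n^{1/3+c}$ for some $c>0$. In particular, $p=q$.

Let $\nu_i$ be the law of $(b-m_i)^\top x_i/\delta$ under $\pi_i$. It does not depend on $e_i$. Call a law $\nu$ on $\mathbb R^d$ *$(\lambda,\eta')$-regular* if both of the following hold:

- $\int e^{c_1|y|}\nu(dy)\le C_1$, with the constants of Lemma 3;
- its moments of order at most six are within $\eta'$ of those of $\mathsf N_d(0,\Sigma)$, for some $\Sigma\succeq\lambda I_d$.

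**Lemma 6.** *For every $\eta>0$, there is $\lambda>0$ such that, for every $\eta'>0$,*
$$\limsup P\{\nu_1\text{ is not }(\lambda,\eta')\text{-regular}\}\le\eta.$$

*Proof.* The exponential bound holds on $G$ by Lemma 3. On $G_1$, put $B=(b-m_1)/\delta$ and $\Sigma=\langle B^\top B\rangle_1$. By (5), $\Sigma\preceq KI_d$. For a unit vector $v\in\mathbb R^d$, integration by parts gives
$$q=\langle(\nabla U_1v)\cdot((b-m_1)v)\rangle_1\le\delta(v^\top\Sigma v)^{1/2}\langle|\nabla U_1|^2\rangle_1^{1/2}.$$
By (9), applied to the sample of size $n-1$, we get $1/\lambda_{\min}(\Sigma)=O_P(1)$. This determines $\lambda$.

For the moments, we use the characteristic function argument of Diaconis and Freedman (1984). Assumption 2 implies that
$$|Ee^{iy\cdot x}-e^{-|y|^2/2}|\lesssim|y_1|+\sum_j|y_j|^3,\qquad y\in\mathbb R^q.$$
Fix $t\in\mathbb R^d$. Take $y=Bt$ and $y=(B-B')t$, where $B'$ is an independent copy of $B$ under $\pi_1$. The law of $B$ has Poincaré constant at most $K/q$. In both cases, therefore, $\langle|y_j|^3\rangle_1\le C_tq^{-3/2}$ and $\mathrm{Var}|y|^2\le C_t/q$. The means of $|y|^2$ are $t^\top\Sigma t$ and $2t^\top\Sigma t$.

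These two choices evaluate $E_{x_1}\hat\nu_1(t)$ and $E_{x_1}|\hat\nu_1(t)|^2$, where $\hat\nu_1$ is the characteristic function. They yield
$$E_{x_1}|\hat\nu_1(t)-e^{-t^\top\Sigma t/2}|^2\le C_tq^{-1/2}.$$
By bounded convergence, $\int|\hat\nu_1(t)-e^{-t^\top\Sigma t/2}|^2e^{-|t|^2}dt\to0$ in probability.

The pairs $(\nu,\Sigma)$ satisfying the exponential bound and $0\preceq\Sigma\preceq KI_d$ form a compact set under weak convergence. On it, this integral and all moments are continuous, and the integral vanishes only if $\nu=\mathsf N_d(0,\Sigma)$. So the moment differences tend to zero in probability. ∎

Restoring an observation tilts $\nu_i$ by its loss. Let $T_\nu(z)$ be the third central moment tensor of the law proportional to
$$e^{-\omega\Phi(z-\delta y)}\,\nu(dy).$$
The error in Lemma 6 may be much larger than the skewness created by this tilt. We separate the two by moving $z$ along a ray, where successive derivatives of $\Phi$ scale with different powers.

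Let $\mathcal C$ be the cone on which $z_1>0$ and $z_j\ge|z|/(2\sqrt d)$ for $j\ge2$. If $\bar r=3$, impose the latter inequality for $j=1$ too. On $\mathcal C$,
$$\underline z\asymp z_1,\qquad|\nabla^3\Phi(z)|\asymp w_0(z).\tag{11}$$
Indeed, homogeneity gives $\nabla^3\Phi(z)[z]=-\nabla^2\Phi(z)\ne0$, which proves the lower bound on compact sets of directions. If $\bar r<3$ and $z_1\downarrow0$ with $|z|=1$, then
$$\partial_1^3\Phi(z)\sim(r-1)(r-2)\|z\|_r^{1-r}z_1^{r-3},$$
and the coefficient is nonzero.

**Lemma 7.** *Given $\lambda,\eta>0$, there are $t_0,\eta'\in(0,1)$ such that the following holds for all small $\delta$. Let $\nu$ be $(\lambda,\eta')$-regular, let $\theta\in\mathcal C$ be a unit vector, and let $R\theta_1\ge\delta/t_0$. Then the set of $R'\in[R,2R]$ with*
$$|T_\nu(R'\theta)|<t_0\delta^3w_0(R'\theta)$$
*has length at most $\eta R$.*

*Proof.* Put $t=\delta/R'\le t_0\theta_1$ and $W=w_0(\theta)$. By homogeneity,
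$$\Phi(R'\theta-\delta y)-\Phi(R'\theta)=\delta\{-\psi(\theta)\cdot y+\chi_t(y)\},$$
where $\chi_t(y)=\{\Phi(\theta-ty)-\Phi(\theta)+t\psi(\theta)\cdot y\}/t$. Define
$$P_1(y)=\tfrac12\nabla^2\Phi(\theta)[y,y],\qquad P_2(y)=-\tfrac16\nabla^3\Phi(\theta)[y,y,y].$$
We claim that, for all $y$,
$$|\chi_t|\lesssim\min(|y|,\,W^{1/2}t|y|^2),\qquad|\chi_t-tP_1-t^2P_2|\lesssim Wt^3|y|^4/\theta_1\le t_0Wt^2|y|^4.\tag{12}$$

The bound by $|y|$ holds because $\Phi$ is Lipschitz. For $|ty|\le\underline\theta/2$, the other bounds follow from (1) and Taylor's theorem, using $\underline\theta^{\tilde r-2}\le W^{1/2}$. For larger $|ty|$, use (2) and the linear growth of $\Phi$. If $r<2$, the first-order Taylor remainder is $O(|ty|^r)$. If $r\ge2$, the first- and second-order remainders are $O(|ty|^2)$ and $O(|ty|^{\bar r})$. Bound the remaining Taylor terms by (1). Since $|ty|\gtrsim\theta_1$, these estimates imply (12).

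For $\delta\le t_0$, the tilting factor is therefore proportional to
$$e^{\omega\delta\psi(\theta)\cdot y}\{1-\omega\delta(tP_1+t^2P_2)\}+O\bigl(t_0\delta Wt^2|y|^4e^{C\delta|y|}\bigr).$$
Let $\nu'(dy)=e^{\omega\delta\psi(\theta)\cdot y}\nu(dy)$, which does not depend on $t$, and let $Y=(1,y,y^{\otimes2},y^{\otimes3})$. The third central moment is a smooth function $F$ of the unnormalized integral of $Y$, provided that the total mass is near one. By (12), this integral differs from $\nu'Y$ by $O(\delta\min(1,W^{1/2}t))$. Expanding $F$ to first order gives
$$T_\nu(R'\theta)=A_0+A_1t+A_2t^2+O(t_0\delta Wt^2),\tag{13}$$
where the $A_j$ do not depend on $t$ and
$$A_2=-\omega\delta\,DF(\nu'Y)\,\nu'(YP_2).$$

If $\nu'$ is replaced by $\mathsf N_d(0,\Sigma)$ in this formula, Gaussian integration by parts gives $\omega\delta\,\Sigma^{\otimes3}\nabla^3\Phi(\theta)$. Only moments of order at most six are involved, so the replacement changes $A_2$ by $O((\eta'+\delta)\delta W)$. By (11), a small enough $\eta'$ ensures that $|A_2|\gtrsim\lambda^3\delta W$.

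Project (13) onto $A_2/|A_2|$, and note that $\delta^3w_0(R'\theta)=\delta Wt^2$. On the set in the lemma, a real quadratic in $t$ with leading coefficient $|A_2|$ has absolute value at most $Ct_0\delta W(\delta/R)^2$. Factoring shows that a quadratic with leading coefficient $A$ has absolute value at most $v$ on a set of length at most $4(v/|A|)^{1/2}$. Returning from $t$ to $R'=\delta/t$, the set in question has length at most $C(t_0/\lambda^3)^{1/2}R$. Now choose $t_0$ small. ∎

The last lemma converts skewness of fitted values into skewness of the coefficients.

**Lemma 8.** *For $N\le n$, the matrix $\mathsf G=((x_i\cdot x_j)^3)_{i,j\le N}$ satisfies $E\|\mathsf G\|_{\rm op}\lesssim q^3+Nq$.*

*Proof.* The diagonal has expected norm $O(q^3)$. The off-diagonal part is four times the average, over all subsets $T$, of the block $\mathsf G_{T,T^c}$ padded with zeros.

We use Rudelson's inequality in the following form (Vershynin, 2012, Theorem 5.48). If a matrix $A$ has at most $N\le n$ independent rows $A_i$ with common second moment matrix $Q$, then
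$$E\|A\|_{\rm op}^2\lesssim N\|Q\|_{\rm op}+(\log n)\,E\max_i|A_i|^2.$$
Given the $x_j$ with $j\notin T$, the rows of $\mathsf G_{T,T^c}$ are iid, and (4) gives $\|Q\|_{\rm op}\lesssim q\|\mathsf G_{T^c,T^c}\|_{\rm op}$. The variables $x_i\cdot x_j/\sqrt q$, for $i\ne j$, are sub-exponential, so $E\max_{i\ne j}(x_i\cdot x_j)^6\lesssim q^3\log^6n$.

Thus $X=E\|\mathsf G\|_{\rm op}$ satisfies
$$X\lesssim q^3+(NqX)^{1/2}+(Nq^3\log^7n)^{1/2}.$$
The claim follows because $q\ge\log^7n$ for large $n$. ∎

We now combine the lemmas. Let $\kappa$ be the third central moment tensor of $\pi$, and let $\kappa_i$ be that of $b^\top x_i$ under $\pi$. With $z_i=e_i-m_i^\top x_i$, we have
$$\kappa_i=\delta^3T_{\nu_i}(z_i).$$
Fix $\eta>0$. Choose $\lambda$ by Lemma 6, and then $t_0$ and $\eta'$ by Lemma 7. Put $h=\delta/t_0$, and fix $r_0\in(0,1/2)$ such that $f(z)\ge f(0)/2$ for $|z|\le r_0$. Define
$$\Omega=\{z\in\mathcal C:z_1\ge h,\ |z|\le r_0\},\qquad\Omega'=\{z\in\mathcal C:z_1\ge h,\ |z|\le2r_0\}.$$
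If $r\le3/2$, add the restriction $z_1\le4h$ to $\Omega$. Set
$$g(z)=w_0(z)^2\min\{1,\operatorname{dist}(z,\Omega^c)/h\},\qquad\mu=\int gf,$$
with $g=0$ outside $\Omega$. Summing (3) with $h$ in place of $\delta$ gives
$$\mu\asymp\int g\asymp\int_{\Omega'}w_0^2\asymp J(h),\tag{14}$$
with constants independent of $t_0$. If $\bar r=3$, only the cells with $t\asymp R$ are retained. If $r\le3/2$, the set $\Omega$ retains only those with $t\asymp h$. In neither case is the discarded corner maximal. For fixed $t_0$, $J(h)$ is comparable to $J$.

*Step 1: enough residuals fall in $\Omega$.* We show that $Z=\sum_ig(z_i)$ satisfies
$$Z/(n\mu)\to1\quad\text{in probability}.\tag{15}$$
Since $f$ is Lipschitz, $Eg(e-y)=\mu\{1+O(|y|)\}$. On $G_1$, we have $E_{x_1}|m_1^\top x_1|\le K\delta$. Also $g\lesssim\delta^{-4}\le n^2$. Lemma 2 therefore gives $E1_GZ=n\mu\{1+o(1)\}$.

For $|z-z'|\le\delta$, the definition of $g$ gives
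$$|g(z)-g(z')|\lesssim\delta^{-1}|z-z'|\,w_\delta(z)^2.$$
By Lemma 3, on $G$ we then have
$$g(z_i)\le(g+C\delta w_\delta^2)(e_i-m_{\{1,2\}}^\top x_i),\qquad i=1,2.$$
Given observations $3,\dots,n$, the two right sides are independent. On $G_{\{1,2\}}$, each has conditional mean $\mu\{1+o(1)\}$, by Lemma 1(b). Hence
$$E1_GZ^2\le n^2\mu^2\{1+o(1)\}+Cn\mu\delta^{-4}.$$
The last term is negligible because $n\delta^4J\asymp\varepsilon_n^2/\delta^2\to\infty$. This proves (15).

*Step 2: most of this weight produces skewness.* Call $i$ bad if $z_i\in\Omega$ and $|\kappa_i|<t_0\delta^6w_0(z_i)$. Condition on everything except $e_1$, so that $z_1$ has density at most $\sup f$.

If $\nu_1$ is regular, cover each ray in $\Omega$ by dyadic intervals contained in $\Omega'$ and apply Lemma 7. In polar coordinates, $w_0^2$ and the Jacobian vary by bounded factors on each interval. By (14),
$$E_{e_1}\bigl[g(z_1)1\{1\text{ is bad}\}\bigr]\lesssim\eta\mu.$$
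If $\nu_1$ is not regular, this expectation is $O(\mu)$, and that case has probability at most $\eta+o(1)$.

So the expected weight of the bad indices on $G$ is at most $C\eta n\mu$, with $C$ independent of $\eta$. By Markov's inequality and (15), with probability at least $1-C\eta-o(1)$,
$$\sum_{i:z_i\in\Omega}|\kappa_i|^2\ge\tfrac12t_0^2\delta^{12}n\mu.\tag{16}$$

*Step 3: from fitted values to coefficients.* Each entry of $\kappa_i$ is the inner product of $x_i^{\otimes3}$ with one of the $d^3$ slices of $\kappa$. For any index set $\mathcal A$, it follows that
$$\sum_{i\in\mathcal A}|\kappa_i|^2\le\|\mathsf G_{\mathcal A,\mathcal A}\|_{\rm op}\,|\kappa|^2.\tag{17}$$

If $r>3/2$, then $q\gtrsim q_n^*\gtrsim\sqrt n$, and we take $\mathcal A=\{1,\dots,n\}$.

If $r\le3/2$, take $\mathcal A=\{i:|e_{i1}|\le\delta\log n\}$. This set is independent of the design, and $E|\mathcal A|\lesssim(nq)^{1/2}\log n\lesssim q^2$. Because $m_i$ is independent of $x_i$, a sub-Gaussian union bound gives $\max_i|m_i^\top x_i|\le\frac12\delta\log n$ with probability tending to one. On that event, $\mathcal A$ contains every $i$ with $z_i\in\Omega$.

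In both cases, Lemma 8 gives $\|\mathsf G_{\mathcal A,\mathcal A}\|_{\rm op}=O_P(q^3)$. Combining (16) and (17), with probability at least $1-C\eta-o(1)$,
$$n^3|\kappa|^2\ge c_\eta\frac{n^4\delta^{12}J}{q^3}=c_\eta\,n\delta^6J\ge c_\eta'\,\varepsilon_n^2,$$
where $c_\eta,c_\eta'>0$ do not depend on $n$.

Finally, apply Lemma 5 to $\pi$ with $v=K/n$. Since $\eta$ is arbitrary, its first inequality proves (a) and its second proves (b). The last assertion of the theorem follows from Theorem 2(a) and from part (a) applied along subsequences. ∎
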